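# Local random fields of kernel density estimators and the failure of Preiss's theorem in a finite-dimensional normed space

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: KERNEL ESTIMATORS AND RECTIFIABILITY

**Abstract**

Consider i.i.d. data with an arbitrary distribution on $\mathbb R^d$, a compactly supported Hölder kernel that does not vanish at the origin, and bandwidths with $b_n\downarrow0$, $b_{n+1}/b_n\to1$ and $nb_n^s\to\infty$. The centered local random field of the kernel estimator, normalized as in dimension $s>0$, has a nondegenerate weak limit at almost every point if and only if $s$ is an integer and the distribution is $s$-rectifiable. For radial kernels, point-wise asymptotic normality almost everywhere already implies this. Our main result is that it does not for a certain symmetric log-concave kernel in high dimension. The example yields a norm on a finite-dimensional space and a purely unrectifiable measure whose density with respect to the balls of that norm exists, positive and finite, almost everywhere. Thus Preiss's rectifiability theorem does not extend to all finite-dimensional normed spaces.

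*AMS 2020 subject classifications:* 28A75, 60F17, 62G07.

*Keywords and phrases.* Weak convergence, kernel estimator, density of a measure, rectifiability, normed space.

## 1 Introduction and results

Nishiyama (1997) proved a functional central limit theorem for the kernel density estimator in a window of the size of the bandwidth, under the assumptions customary for asymptotic normality at one point. His motivation was that a density is only defined almost everywhere. This suggests dropping every assumption on the distribution and asking two questions. For which distributions does the local random field converge at almost every point? Does point-wise asymptotic normality force it to converge?

The second question leads to a problem of geometric measure theory. By the theorems of Marstrand (1964) and Preiss (1987), if $r^{-s}\mu(B(x,r))$ has a positive finite limit as $r\downarrow0$ for $\mu$-almost every $x$, then $s$ is an integer and $\mu$ is rectifiable. Here the balls are Euclidean. Whether the balls of any norm will do is a long-standing question; see Lorent (2003) and the last chapter of De Lellis (2008).

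Lorent (2003) proved the rectifiability of locally 2-uniform measures in $\ell_\infty^3$. The integrality of $s$ is known for polytope norms when $s\le2$ (Lorent, 2007) and for all norms in the plane (Del Nin and Merlo, 2025). Rectifiability can fail in general metric spaces (see Bate, 2023), but we know of no earlier counterexample in a finite-dimensional normed space. This paper gives one. On the statistical side, Kim, Shin, Rinaldo and Wasserman (2019) obtained rates for kernel estimators under singular distributions, and Kendrick (2025) and Boricaud and Buet (2025) studied estimation with rectifiability as an assumption.

Let $X_1,X_2,\dots$ be i.i.d. with an arbitrary law $\mu$ on $\mathbb R^d$, and let $s>0$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for its closed balls, and $\mathcal H^s$ for Hausdorff measure.

**Condition K (kernel)** *The function $K:\mathbb R^d\to\mathbb R$ is symmetric, compactly supported and Hölder continuous of some order $\alpha>0$, with $\int K=1$ and $K(0)\ne0$.*

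**Condition B (bandwidth)** *It holds that $b_n\downarrow0$, $b_{n+1}/b_n\to1$ and $nb_n^s\to\infty$.*

The local random field at $x$ is

$$Z^n_x(u)=\frac1{\sqrt{nb_n^s}}\sum_{i=1}^n\left\{K\Big(\frac{X_i-x}{b_n}-u\Big)-EK\Big(\frac{X_i-x}{b_n}-u\Big)\right\},\qquad u\in\mathbb R^d.$$

For $s=d$ this is the field studied by Nishiyama. Weak convergence refers to $C(\mathbb R^d)$ with the topology of locally uniform convergence.

For an integer $k$, a measure is *$k$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many Lipschitz images of $\mathbb R^k$. It is *purely $k$-unrectifiable* if it vanishes on every such image. We compare three properties.

- (P) For $\mu$-almost every $x$, $Z^n_x(0)$ converges in law to a nondegenerate normal distribution.
- (F) For $\mu$-almost every $x$, $Z^n_x$ converges weakly to a field $Z_x$ with $Z_x(0)$ nondegenerate.
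- (R) The number $s$ is an integer and $\mu$ is $s$-rectifiable.

**Proposition 1** *Under Conditions K and B, (F) and (R) are equivalent. The limit is then a centered Gaussian field with*

$$E\big(Z_x(u_1)Z_x(u_2)\big)=\theta(x)\int_{V_x}K(y-u_1)K(y-u_2)\,\mathcal H^s(dy),$$

*where $V_x$ is the tangent plane of $\mu$ at $x$ and $\theta$ is its density with respect to $\mathcal H^s$.*

**Theorem 2** *Under Conditions K and B, if $K$ is radial, then (P), (F) and (R) are equivalent.*

These two statements rest on Preiss's theorem. The next two are the main results.

**Theorem 3** *There exist integers $0<k<d$, a log-concave kernel $K$ satisfying Condition K with $\alpha=1/2$, a constant $\sigma>0$, and a compactly supported, purely $k$-unrectifiable probability measure $\mu$ on $\mathbb R^d$ with the following property. If Condition B holds with $s=k$, then for $\mu$-almost every $x$ we have $Z^n_x(0)\Longrightarrow N(0,\sigma^2)$, while the finite-dimensional distributions of $Z^n_x$ do not all converge.*

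**Theorem 4** *There exist integers $0<k<d$, a norm $\|\cdot\|$ on $\mathbb R^d$, a constant $c\in(0,\infty)$, and a compactly supported, purely $k$-unrectifiable probability measure $\mu$ on $\mathbb R^d$ such that*

$$\lim_{r\downarrow0}\frac{\mu\{y:\|y-x\|\le r\}}{r^k}=c\qquad\text{for $\mu$-almost every }x.$$

The construction runs as follows. Replace a plane by a square lattice, and attach to each lattice point a small 2-sphere lying in complementary coordinates. The result looks like a plane at both large and small scales. For a suitable kernel with a cusp at the origin, Poisson summation shows that its density ratio decreases with the bandwidth. Taking a product with a two-point set multiplies this ratio by a factor that increases with the bandwidth. For a high Cartesian power of the configuration, finitely many such factors cancel the variation exactly, and the kernel stays log-concave. The step is then repeated at widely separated scales.

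Products of 2-spheres with finite sets were used by Nimer (2022) to construct Euclidean uniform measures, and products of two-point spaces occur in Bate's (2023) metric examples. That device is borrowed from them. The lattice step is what allows it to be repeated indefinitely in a fixed dimension.

## 2 Proofs

For $x\in\mathbb R^d$ and $b>0$ put $\mu_{x,b}(A)=b^{-s}\mu(x+bA)$. Fourier transforms are taken with the factor $e^{-2\pi i\xi\cdot y}$, and $c,C$ denote positive constants that may change. We first collect the known results that will be used.

**Theorem 5** *In (i) and (ii), let $\mu$ be a finite Borel measure on $\mathbb R^d$ and let $s>0$.*

(i) (Marstrand, 1964; Preiss, 1987.) *If $\lim_{r\downarrow0}r^{-s}\mu(B(x,r))$ exists in $(0,\infty)$ for $\mu$-almost every $x$, then (R) holds.*

(ii) (See Mattila, 1995, and De Lellis, 2008.) *If $\limsup_{r\downarrow0}r^{-s}\mu(B(x,r))<\infty$ for $\mu$-almost every $x$, then $\mu\ll\mathcal H^s$. If $s$ is an integer, $\mu\ll\mathcal H^s$, and $E$ is a Lipschitz image of $\mathbb R^s$, then for $\mu$-almost every $x\in E$ the measures $\mu_{x,b}$ converge vaguely to $\theta(x)\mathcal H^s|_{V_x}$ as $b\downarrow0$. Here $0<\theta(x)<\infty$ and $V_x$ is an $s$-dimensional subspace.*

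(iii) (Kirchheim and Preiss, 2002.) *Let $\nu\neq0$ be a Radon measure such that, for every $r$, $\nu(B(z,r))$ does not depend on $z\in\operatorname{supp}\nu$. Then near some point of its support, $\nu$ is a constant multiple of the surface measure of an analytic submanifold.*

(iv) (Loomis, 1960.) *A bounded uniformly continuous function on $\mathbb R$ whose distributional Fourier transform has countable support is almost periodic.*

(v) (Askey; see Wendland, 2005, Theorem 6.20.) *The Fourier transform of $(1-|y|)_+^3$ on $\mathbb R^4$ is nonnegative.*

**Lemma 6** *Assume Conditions K and B, and fix $x$.*

(i) *$Z^n_x(0)$ has a nondegenerate limit law if and only if $v(x)=\lim_{b\downarrow0}\int K^2d\mu_{x,b}$ exists in $(0,\infty)$. The limit law is then $N(0,v(x))$, and*

$$cr^s\le\mu(B(x,r))\le Cr^s\qquad(0<r\le1).\tag{1}$$

(ii)  *If the conditions in (i) hold, the following are equivalent: the finite-dimensional distributions of $Z^n_x$ converge; $Z^n_x$ converges weakly; $\mu_{x,b}$ has a vague limit $\nu$ as $b\downarrow0$. In that case $\nu\ne0$, $\nu(tA)=t^s\nu(A)$ for $t>0$, and the limit field is centered Gaussian with covariance $\int K(y-u_1)K(y-u_2)\nu(dy)$.*

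*Proof.* Any linear combination of values of $Z^n_x$ is a sum of independent centered variables whose common bound tends to zero. By Lindeberg's theorem along subsequences, it converges in law exactly when its variance has a finite limit. The limit is then normal with that variance.

If $x$ is an atom, both conditions in (i) fail, because $K(0)\ne0$. Otherwise the Cauchy–Schwarz inequality gives

$$\operatorname{Var}Z^n_x(0)=(1+o(1))\int K^2d\mu_{x,b_n}.$$

If the right side has a positive finite limit, then (1) follows from Conditions K and B. The family $(\mu_{x,b})$ is therefore vaguely relatively compact. Since $b_{n+1}/b_n\to1$, it has the same limit points as the sequence $(\mu_{x,b_n})$. This proves (i).

By (1), the covariance of $Z^n_x$ is $\int K(y-u_1)K(y-u_2)\mu_{x,b_n}(dy)+o(1)$. On bounded sets, Rosenthal's inequality gives

$$E|Z^n_x(u_1)-Z^n_x(u_2)|^p\le C|u_1-u_2|^{\alpha p}\qquad(p\ge2),$$

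so the fields are tight. Hence vague convergence implies weak convergence to the stated limit.

Conversely, suppose that the finite-dimensional distributions converge, and let $\nu,\nu'$ be two vague limit points. Both are tempered, by (1). For every $h\in\mathbb R^d$, the difference $\nu-\nu'$ annihilates all translates of $K(\cdot)K(\cdot-h)$. For fixed $\xi$, the function

$$h\mapsto\int K(y)K(y-h)e^{2\pi i\xi\cdot y}dy$$

is a convolution of two nonzero compactly supported functions, so it is not identically zero. Thus the Fourier transform of $\nu-\nu'$ vanishes near every $\xi$, and $\nu=\nu'$. The homogeneity of $\nu$ follows from $\mu_{x,b}(tA)=t^s\mu_{x,tb}(A)$. □

*Proof of Proposition 1.* If (R) holds, apply Theorem 5(ii) and Lemma 6. If (F) holds, then for almost every $x$ the measures $\mu_{x,b}$ converge to a nonzero homogeneous measure $\nu$. Such a measure does not charge the unit sphere, so $b^{-s}\mu(B(x,b))\to\nu(B(0,1))\in(0,\infty)$. Now apply Theorem 5(i). □

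*Proof of Theorem 2.* Only the implication from (P) to (R) remains. Write $K^2(y)=\phi(|y|)$.

By the theorems of Egorov and Lusin, almost every $x$ is a $\mu$-density point of a compact set $A$ on which $v$ is continuous and the limit defining $v$ is uniform. Fix such an $x$, and let $\nu=\lim\mu_{x,b_i'}$ with $b_i'\downarrow0$. Every $z\in\operatorname{supp}\nu$ is a limit of points $(x_i-x)/b_i'$ with $x_i\in A$. Hence

$$\int\phi(|y-z|/r)\,\nu(dy)=v(x)r^s\qquad(z\in\operatorname{supp}\nu,\ r>0).\tag{2}$$

In particular $cr^s\le\nu(B(z,r))\le Cr^s$ for these $z$ and $r$. Also $0\in\operatorname{supp}\nu$, by (1).

Define $f(t)=e^{-st}\phi(e^{-t})$, $f_1(t)=e^{-st}\exp(-e^{-2t})$, and

$$G_z(t)=e^{-st}\int\exp(-e^{-2t}|y-z|^2)\,\nu(dy)=\int|y-z|^{-s}f_1(t-\log|y-z|)\,\nu(dy).$$

The function $G_z$ is bounded and has a bounded derivative. By (2) and Tonelli's theorem, $G_z*f=v(x)\int f_1$. The Fourier transform of $f$ is analytic near the real axis and positive at the origin, so it has countably many real zeros. By Theorem 5(iv), $G_z$ is almost periodic.

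For $z,z'\in\operatorname{supp}\nu$ we have $G_z(t)-G_{z'}(t)=O(e^{-t})$ as $t\to\infty$. Almost periodicity gives $G_z=G_{z'}$. By the uniqueness of Laplace transforms, $\nu(B(z,r))$ does not depend on $z\in\operatorname{supp}\nu$.

Theorem 5(iii) and the two-sided bound now show that $r^{-s}\nu(B(z,r))$ converges as $r\downarrow0$. Thus $G_z$ has a limit at $-\infty$. It is therefore constant, with value $v(x)\int f_1/\int f$. It follows that $\nu(B(0,r))=c_Kv(x)r^s$, where $c_K$ depends only on $K$ and $s$. This holds for every limit point $\nu$, so $b^{-s}\mu(B(x,b))\to c_Kv(x)$. Theorem 5(i) completes the proof. □

Theorems 3 and 4 require three lemmas. From now on, let

$$g(t)=(1-t)_+^6,\qquad L(\lambda)=\lambda^2\sum_{\gamma\in\mathbb Z^2}g(\lambda|\gamma|)\qquad(\lambda>0).$$

The function $L$ is $C^2$, and $L(\lambda)=\lambda^2$ for $\lambda\ge1$.

**Lemma 7** *It holds that $L'>0$. Moreover, there is $c_0>0$ such that, as $\lambda\downarrow0$,*

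$$L(\lambda)=\frac\pi{28}+c_0\lambda^3+O(\lambda^4),\qquad L'(\lambda)=3c_0\lambda^2+O(\lambda^3),\qquad L''(\lambda)=6c_0\lambda+O(\lambda^2).$$

*Proof.* Let $T=2+t\,d/dt$. For a function $w$ on $[0,\infty)$,

$$\lambda\frac d{d\lambda}\big\{\lambda^2w(\lambda t)\big\}=\lambda^2(Tw)(\lambda t).$$

On planar Fourier transforms of radial functions, $T$ acts as $-\rho\,d/d\rho$, where $\rho=|\xi|$.

Split $g(t)=e^{-6t}+w(t)$. The planar transform of $e^{-6|y|}$ is $12\pi(36+4\pi^2\rho^2)^{-3/2}$. By Poisson summation, this part contributes to $L$ a constant plus

$$12\pi\lambda^3\sum_{\xi\in\mathbb Z^2\setminus\{0\}}(36\lambda^2+4\pi^2|\xi|^2)^{-3/2}.$$

The series is smooth and positive at $\lambda=0$.

For $i=0,1,2$, the function $T^iw$ is analytic near $t=0$ and vanishes there to second order. It is $C^3$ and piecewise smooth, and it decays exponentially together with its derivatives. Hence $(T^iw)(|y|)$ has integrable weak derivatives of order four on $\mathbb R^2$; at the origin they are $O(1/|y|)$. Its transform is therefore $O(\rho^{-4})$, and Poisson summation gives

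$$\lambda^2\sum_\gamma(T^iw)(\lambda|\gamma|)=\int_{\mathbb R^2}(T^iw)(|y|)\,dy+O(\lambda^4).$$

The integral vanishes for $i=1,2$. Since $\int_{\mathbb R^2}g(|y|)dy=\pi/28$, the three expansions follow.

Let $\hat g_2$ and $\hat g_4$ be the radial profiles of the transforms of $g(|y|)$ on $\mathbb R^2$ and $\mathbb R^4$. They satisfy the usual relation $\hat g_2'(\rho)=-2\pi\rho\,\hat g_4(\rho)$. By Theorem 5(v) and analyticity, the transform of $(1-|y|)_+^3$ on $\mathbb R^4$ is positive almost everywhere. Its convolution square $\hat g_4$ is thus positive everywhere. The decay obtained above justifies Poisson summation for $Tg$, which gives

$$\lambda L'(\lambda)=2\pi\sum_{\xi\in\mathbb Z^2\setminus\{0\}}\frac{|\xi|^2}{\lambda^2}\,\hat g_4\Big(\frac{|\xi|}\lambda\Big)>0.\qquad\square$$

For $0<\delta<1/4$, define

$$D(\lambda)=L(\lambda)-\lambda^2+2\int_0^\lambda t\,g(\delta t)\,dt,\qquad D_\infty=\frac1{28\delta^2}.\tag{3}$$

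This will be the density ratio, at bandwidth $1/\lambda$, of a unit lattice carrying spheres of diameter $\delta$. It is continuous and positive, tends to $\pi/28$ as $\lambda\downarrow0$, and equals $D_\infty$ for $\lambda\ge1/\delta$.

Call a function $\psi:[0,\infty)\to[0,1]$ *admissible* if it is Lipschitz and non-increasing, $\psi(0)=1$, its support is a bounded interval, and $\psi^{1/8}$ is concave on that interval. For example, $g$ is admissible. Where $\psi$ is positive and $C^2$, the concavity amounts to $\psi\psi''\le\frac78\psi'^2$.

**Lemma 8** *There are integers $q\ge2$ and $N\ge1$, a number $\delta\in(0,1/4)$ with $\pi\delta^2=2^{-q}$, and admissible functions $\psi_1,\dots,\psi_M$, where $M=qN$, such that*

$$D(\lambda)^N\prod_{i=1}^M\big(1+\psi_i(\lambda)\big)=D_\infty^N\qquad\text{for all }\lambda>0.\tag{4}$$

*Proof.* Put

$$J(t)=56\int_0^t\tau g(\tau)\,d\tau=1-(1-t)_+^7(1+7t).$$

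For $\lambda\ge1$ we have $D(\lambda)=D_\infty J(\delta\lambda)$.

[A first factor.] The function $F=(1-J)/J$ has a zero of order seven at $t=1$, so $FF''/F'^2\to6/7$ as $t\uparrow1$. Since $6/7<7/8$, we can choose $t_1\in(0,1)$ such that $J_1=J(t_1)>1/2$ and $F^{1/8}$ is concave on $[t_1,1]$. Define

$$h=\left(\frac{1-J}{\max(J,J_1)}\right)^{1/8}\qquad\text{on }[0,1].$$

On $[0,t_1]$ this is a constant multiple of a geometric mean of affine functions, and hence concave. It is concave on $[t_1,1]$ by the choice of $t_1$. Near $t_1$ it is the minimum of two smooth functions, so its derivative jumps downward there. Thus $h$ is concave and decreasing, with $h(0)>1>h(t_1)$.

Choose $\eta>0$ with $h(t_1)<1-\eta$ and $1+\eta<h(0)$. By mollifying $\min(y,1)$, we get a smooth, concave, non-decreasing function $\chi$ with $\chi(y)=y$ for $y\le1-\eta$ and $\chi(y)=1$ for $y\ge1+\eta$. It satisfies $\chi(y)\le y$ and $\chi'\le1$.

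Let $\psi_0=\chi(h)^8$ on $[0,1]$ and $\psi_0=0$ beyond. Then $\psi_0$ is admissible, it equals $1$ on some interval $[0,t_0]$ with $0<t_0<t_1$, and

$$(1+\psi_0)J=1\qquad\text{on }[t_1,\infty).$$

On $(0,t_1]$, with one-sided derivatives at $t_1$, the function $\psi_0$ is smooth and $|\psi_0'|\le|(h^8)'|=J'/J_1$. Therefore

$$\big((1+\psi_0)J\big)'\ge J'\,(1+\psi_0-J/J_1)\ge\psi_0J'>0\qquad\text{on }(0,t_1].\tag{5}$$

[The choice of $\delta$ and $N$.] By Lemma 7, there is $c_1\in(0,3c_0]$ such that $L'(\lambda)\ge c_1\lambda^2$ on $(0,1]$. Choose an integer $q\ge2$ so large that the number $\delta$ defined by $\pi\delta^2=2^{-q}$ is smaller than $\min(t_0,1/4,c_1/12)$. Then

$$D'(\lambda)=L'(\lambda)-2\lambda\big(1-g(\delta\lambda)\big)\ge(c_1-12\delta)\lambda^2>0\qquad(0<\lambda\le1).\tag{6}$$

Put $\lambda_1=t_1/\delta$ and

$$U(\lambda)=\log\frac{D(\lambda)\big(1+\psi_0(\delta\lambda)\big)}{D_\infty}.$$

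We have $U(0+)=(1-q)\log2$, and $U=0$ on $[\lambda_1,\infty)$. On $(0,\lambda_1]$ the function $U$ is $C^2$ with a bounded derivative. Since $\psi_0(\delta\lambda)=1$ for $\lambda\le1$, (5) and (6) show that $U'>0$ on $(0,\lambda_1]$, including the right end point.

By Lemma 7 and (3), as $\lambda\downarrow0$,

$$D'(\lambda)=O(\lambda^2),\qquad D''(\lambda)=6(c_0-4\delta)\lambda+O(\lambda^2),$$

and $c_0>4\delta$. Hence $U''>0$ near zero. It follows by compactness that $-U''/U'^2$ is bounded above on $(0,\lambda_1]$. Choose a positive integer $N$ such that

$$-U''\le\tfrac12N\,U'^2\qquad\text{on }(0,\lambda_1].\tag{7}$$

[The remaining factors.] The function $e^{-NU}$ decreases from $2^{(q-1)N}$ to $1$. For $1\le i\le(q-1)N$, define

$$\psi_i=\min\Big\{1,\ \big(2^{1-i}e^{-NU}-1\big)_+\Big\}.$$

Each $\psi_i$ is Lipschitz and non-increasing, starts at $1$, and has bounded support. The product of the functions $1+\psi_i$ is $e^{-NU}$. On the interval where $0<\psi_i<1$, (7) gives

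$$\frac{\psi_i\psi_i''}{\psi_i'^2}=\frac{\psi_i}{1+\psi_i}\left(1-\frac{U''}{NU'^2}\right)\le\frac12\cdot\frac32<\frac78.$$

To the left of that interval $\psi_i$ equals $1$. So $\psi_i$ is admissible. Taking the last $N$ functions all equal to $\psi_0(\delta\,\cdot)$, we obtain (4). □

The next lemma replaces a sphere by a finite set that looks like a square lattice near most of its points. Let $A(t)=\#\{\gamma\in\mathbb Z^2:|\gamma|\le t\}$.

**Lemma 9** *Let $S\subset\mathbb R^3$ be a sphere of diameter $a$, and let $0<\varepsilon<1$. For every sufficiently small $r$, there are nonempty finite sets $G\subset\Lambda\subset S$ with $\#G\ge(1-\varepsilon)\#\Lambda$ such that, for every $x\in G$, the function $A_x(t)=\#\{p\in\Lambda:|p-x|\le t\}$ satisfies*

$$A\big((1-\varepsilon)t/r\big)\le A_x(t)\le A(t/r)\qquad(0\le t\le r^{3/4}),\tag{8}$$

$$\left|\frac{r^2A_x(t)}{\pi\min(t,a)^2}-1\right|\le\varepsilon\qquad(t\ge r^{3/4}).\tag{9}$$

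*Proof.* Constants in this proof may depend on $a$. Cut $\mathbb R^3$ into open cubes by coordinate planes at spacing $r^{1/2}$. These planes meet $S$ in a set $\Sigma$ consisting of $O(r^{-1/2})$ circles or points.

For each cube $Q$ meeting $S$, choose $z_Q\in S\cap Q$ and a square lattice of side $r$ in the tangent plane at $z_Q$. Orthogonal projection maps the cap $S\cap B(z_Q,3r^{1/2})$ bijectively onto a disc in that plane. It multiplies distances and areas by factors in $[1-Cr,1]$. Let $\Lambda$ consist of the points of the sets $S\cap Q$ that project to lattice points.

The *cell* of such a point $p$ is the part of the cap that projects into the half-open square of side $r$ centered at the image of $p$. A cell has area $r^2(1+O(r))$ and lies within distance $r$ of $p$. Every point of $S$ belongs to at most eight cells. If $y\in S$ is at distance more than $r$ from $\Sigma$, then the connected set $S\cap B(y,r)$ lies in a single cube, and $y$ belongs to exactly one cell.

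Let $x\in S$ and $r^{3/4}\le t\le a$. At most $C(1+tr^{-1/2})$ of the circles meet $B(x,3t)$. The $r$-neighborhood of each has area at most $Crt$ within $S\cap B(x,2t)$. By Archimedes' formula, the area of $S\cap B(x,t)$ is $\pi t^2$. Comparing areas gives

$$r^2A_x(t)=\pi t^2\big(1+O(r/t+r^{1/2})\big)=\pi t^2\big(1+O(r^{1/4})\big).$$

Since $A_x(t)=\#\Lambda$ for $t\ge a$, this proves (9).

Let $G$ be the set of points of $\Lambda$ at distance more than $2r^{3/4}$ from $\Sigma$. The cells of the other points lie in a set of area $O(r^{1/4})$, so those points form a fraction $O(r^{1/4})$ of $\Lambda$. For $x\in G$, the cap $S\cap B(x,2r^{3/4})$ lies in one cube, and (8) follows from the distortion bound for the projection. □

*Proof of Theorems 3 and 4.* Fix $q,\delta,N,M$ and $\psi_1,\dots,\psi_M$ as in Lemma 8.

[The scales.] Set $r_0=1$. For $j=1,2,\dots$, apply Lemma 9 to the sphere of diameter $\delta r_{j-1}$ centered at the origin, with $\varepsilon=2^{-j-1}$ and $r=r_j$. This gives sets $G_j\subset\Lambda_j$. Take $r_j$ so small that $\beta_j=r_j^{1/2}$ satisfies the following two conditions:

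- $\beta_j\le2^{-j}\delta r_{j-1}$;
- $3\beta_j$ is smaller than the distance between any two points of $\Lambda_i$, for every $i<j$.

In particular $r_j\le r_{j-1}/8$. Put $m_j=\prod_{i\le j}(\#\Lambda_i)^{-1}$ and $a_j=2^{-qj}m_j/r_j^2$. By (9) and $2^{-q}=\pi\delta^2$,

$$\frac{a_j}{a_{j-1}}=\frac{\pi(\delta r_{j-1})^2}{r_j^2\,\#\Lambda_j}=1+O(2^{-j}).$$

Hence

$$a_j\to a_\infty\in(0,\infty).\tag{10}$$

[The spherical factor.] Let $Y_j$ be independent, with $Y_j$ uniform on $\Lambda_j$. Let $\mu_0$ be the law of

$$Y=\Big(\sum_{j\text{ odd}}Y_j,\ \sum_{j\text{ even}}Y_j\Big)\in\mathbb R^3\times\mathbb R^3.$$

On this space write $|(v,w)|_*=\max(|v|,|w|)$. We claim that for $\mu_0$-almost every $x$, as $j\to\infty$,

$$b^{-2}\int g\Big(\frac{|y-x|_*}b\Big)\mu_0(dy)=(1+o(1))\,2^{qj}a_j\,D(r_j/b)\tag{11}$$

uniformly in $b\in[\beta_{j+1},\beta_j]$.

By the Borel–Cantelli lemma, we may assume that $x$ comes from a sequence $(x_j)$ with $x_j\in G_j$ for all large $j$. Fix a large $j$. There are three cases, according to the first index at which $(Y_i)$ differs from $(x_i)$.

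1. The index is some $i<j$. In the block containing $Y_i$, the later terms change the difference by at most $2\delta r_{i+1}$. Hence $|Y-x|_*\ge3\beta_{i+1}-2\delta r_{i+1}>\beta_j$.

2. The index is $j$. By (8), $|Y_j-x_j|\ge r_j$. In the block containing $Y_j$, the distance differs from $|Y_j-x_j|$ by at most $r_{j+1}$. In the other block it is at most $2\delta r_j\le r_j/2$. Hence $|Y-x|_*$ differs from $|Y_j-x_j|$ by at most $r_{j+1}$.

3. The sequences agree up to index $j$. Then $|Y-x|_*$ differs from $|Y_{j+1}-x_{j+1}|$ by at most $r_{j+1}$.

Write $H(t)=\mu_0\{y:|y-x|_*\le t\}$. Let $A_{x_j}$ and $A_{x_{j+1}}$ be the counting functions of $\Lambda_j$ and $\Lambda_{j+1}$, and put

$$H_j(t)=m_j\left(A_{x_j}(t)-1+\frac{A_{x_{j+1}}(t)}{\#\Lambda_{j+1}}\right).$$

The three cases show that

$$H_j(t-r_{j+1})\le H(t)\le H_j(t+r_{j+1})\qquad(r_{j+1}\le t\le\beta_j).$$

Define

$$W(t)=A(t)-1+\min(1,t^2/\delta^2).$$

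It satisfies $ct^2\le W(t)\le Ct^2$ for all $t>0$. Apply (8) and (9) to $A_{x_j}$, using $A(t)\sim\pi t^2$ in the range of (9). Apply (9) to $A_{x_{j+1}}$. We obtain numbers $\eta_j\to0$ such that, for $2r_{j+1}^{3/4}\le t\le\beta_j$,

$$(1-\eta_j)\,m_jW\Big(\frac{(1-\eta_j)t}{r_j}\Big)\le H(t)\le(1+\eta_j)\,m_jW\Big(\frac{(1+\eta_j)t}{r_j}\Big).\tag{12}$$

The integral in (11) equals $\int_0^1H(b\tau)(-g'(\tau))d\tau$. The corresponding integral of $W$ is

$$\int_0^1W(\tau/\lambda)(-g'(\tau))\,d\tau=\sum_{\gamma\ne0}g(\lambda|\gamma|)+\frac2{\lambda^2}\int_0^\lambda t\,g(\delta t)\,dt=\frac{D(\lambda)}{\lambda^2}.$$

For $b\in[\beta_{j+1},\beta_j]$, the bounds (12) apply to $t=b\tau$ whenever $2r_{j+1}^{1/4}\le\tau\le1$. Smaller values of $\tau$ contribute $o(m_jb^2/r_j^2)$, by the monotonicity of $H$ and $W$. Finally, $D$ is continuous and positive with positive limits at $0$ and $\infty$, so $D((1+o(1))\lambda)=(1+o(1))D(\lambda)$ uniformly in $\lambda$. This proves (11).

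[The two-point factor.] Let $\kappa$ be the law on $\mathbb R$ of $\sum_{j\ge1}\epsilon_jr_j$, where the digits $\epsilon_j$ are independent and uniform on $\{0,1\}$. Fix $x\in\operatorname{supp}\kappa$.

The points whose digits first differ from those of $x$ before index $j$ are at distance at least $r_{j-1}/2$ from $x$, and $r_{j-1}/\beta_j\to\infty$. The points that first differ at index $j$ have mass $2^{-j}$ and are at distance $r_j+O(r_{j+1})$. The remaining points have mass $2^{-j}$ and are at distance $O(r_{j+1})$. Since $r_{j+1}/\beta_{j+1}\to0$, every admissible $\psi$ satisfies

$$\int\psi\Big(\frac{|y-x|}b\Big)\kappa(dy)=(1+o(1))\,2^{-j}\big(1+\psi(r_j/b)\big)\tag{13}$$

uniformly in $b\in[\beta_{j+1},\beta_j]$.

[The product.] On $E=(\mathbb R^6)^N\times\mathbb R^M$, define

$$\mu_1=\mu_0^{\otimes N}\otimes\kappa^{\otimes M},\qquad\Phi(z_1,\dots,z_N,y_1,\dots,y_M)=\prod_{l=1}^Ng(|z_l|_*)\prod_{i=1}^M\psi_i(|y_i|).$$

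Multiply (11) and (13). The powers of two cancel because $M=qN$, and the dependence on $r_j/b$ cancels by (4). The intervals $[\beta_{j+1},\beta_j]$ cover $(0,\beta_1]$. Together with (10), this gives

$$\lim_{b\downarrow0}b^{-2N}\int\Phi\Big(\frac{y-x}b\Big)\mu_1(dy)=(a_\infty D_\infty)^N\qquad\text{for $\mu_1$-almost every }x.\tag{14}$$

The function $\Phi$ is symmetric and Lipschitz, and $\Phi(0)=1$. Its support $Q$ is a product of balls and intervals. Put $m=8(N+M)$. On $Q$, the function $\Phi^{1/m}$ is the geometric mean of $N+M$ nonnegative concave functions, so it is concave.

[The kernel.] For Theorem 3, take $\mu=\mu_1$, $k=2N$, and $K=\Phi^{1/2}/\int\Phi^{1/2}$. This kernel is log-concave and satisfies Condition K with $\alpha=1/2$. By (14) and Lemma 6(i), $Z^n_x(0)\Longrightarrow N(0,\sigma^2)$ for almost every $x$, with one constant $\sigma>0$.

[The norm.] For Theorem 4, consider

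$$\mathcal C=\Big\{(z,t)\in Q\times\mathbb R^m:\ \max_i|t_i|\le\tfrac12\Phi(z)^{1/m}\Big\}.$$

This set is compact, convex and symmetric, and the origin is an interior point. It is therefore the unit ball of a norm on $E\times\mathbb R^m$. Let $\mu_2$ be the product of $\mu_1$ and the uniform distribution on $[0,1]^m$. For $t\in(0,1)^m$ and all small $r$, Fubini's theorem gives

$$\mu_2\big((x,t)+r\mathcal C\big)=r^m\int\Phi\Big(\frac{y-x}r\Big)\mu_1(dy).$$

By (14), the measure $\mu=\mu_2$ has the density asserted in Theorem 4, with $k=2N+m$. In both theorems, $k$ is smaller than the dimension of the space.

[Unrectifiability and non-convergence.] Let $\mu$ be $\mu_1$ or $\mu_2$, and let $s$ be the corresponding value of $k$. We have shown that (1) holds at almost every $x$. Fix such a point and suppose that $\mu_{x,b}$ has a vague limit $\nu$ as $b\downarrow0$. Then $\nu$ is homogeneous.

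Let $y_1$ denote the coordinate belonging to the first factor $\kappa$. On the support of $\mu_{x,r_j}$, this coordinate is either within $o(1)$ of $\{-1,0,1\}$ or at least $r_{j-1}/(2r_j)$ in absolute value. Hence $\nu$ is carried by $\{y_1\in\{-1,0,1\}\}$. By homogeneity, it is carried by $\{y_1=0\}$.

On the other hand, changing the digit $\epsilon_j$ of that coordinate preserves $\mu$ and moves every point by exactly $r_j$ in the $y_1$ direction. The compact set $F=\{z:|z|\le2,\ |y_1(z)|\ge1/2\}$ thus satisfies

$$\nu(F)\ge\limsup_j\mu_{x,r_j}(F)\ge\limsup_j\mu_{x,r_j}\big(B(0,1/2)\big)>0,$$

a contradiction.

So for almost every $x$ the measures $\mu_{x,b}$ have no vague limit. By Theorem 5(ii), $\mu$ vanishes on every Lipschitz image of $\mathbb R^k$. For $\mu=\mu_1$, Lemma 6(ii) shows also that the finite-dimensional distributions of $Z^n_x$ do not all converge. Both theorems are proved. □

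## 3 Remark

The dimensions in Theorems 3 and 4 are large, and we have not tried to compute or reduce them. The norm is built from Euclidean balls and the functions of Lemma 8, and no claim is made that it can be chosen smooth, strictly convex or polyhedral. In particular, the density problem for cubes is not settled here. Neither is the implication from (P) to (F) for the monotone product kernels of Nishiyama (1997). The exponent in our example is an integer, so the example also leaves open whether Marstrand's integrality theorem holds for every norm.

## References

[1] Bate, D. (2023). On 1-regular and 1-uniform metric measure spaces. Preprint.

[2] Boricaud, C. and Buet, B. (2025). A varifold-type estimation for data sampled on a rectifiable set. arXiv:2501.16315.

[3] De Lellis, C. (2008). *Rectifiable Sets, Densities and Tangent Measures.* European Mathematical Society, Zürich.

[4] Del Nin, G. and Merlo, A. (2025). Marstrand's density theorem for arbitrary norms in the plane. Preprint.

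[5] Kendrick, J. (2025). Density estimation on rectifiable sets. arXiv:2505.23023.

[6] Kim, J., Shin, J., Rinaldo, A. and Wasserman, L. (2019). Uniform convergence rate of the kernel density estimator adaptive to intrinsic volume dimension. arXiv:1810.05935.

[7] Kirchheim, B. and Preiss, D. (2002). Uniformly distributed measures in Euclidean spaces. *Math. Scand.* **90** 152–160.

[8] Loomis, L.H. (1960). The spectral characterization of a class of almost periodic functions. *Ann. of Math.* **72** 362–368.

[9] Lorent, A. (2003). Rectifiability of measures with locally uniform cube density. *Proc. London Math. Soc.* **86** 153–249.

[10] Lorent, A. (2007). A Marstrand theorem for measures with polytope density. *Math. Ann.* **338** 451–474.

[11] Marstrand, J.M. (1964). The $(\varphi,s)$ regular subsets of $n$-space. *Trans. Amer. Math. Soc.* **113** 369–392.

[12] Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press.

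[13] Nimer, A.D. (2022). Conical 3-uniform measures: a family of new examples and characterizations. *J. Differential Geom.* **121** 57–99.

[14] Nishiyama, Y. (1997). Weak convergence of local random fields of kernel density estimators. Preprint.

[15] Preiss, D. (1987). Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Ann. of Math.* **125** 537–643.

[16] Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press.
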